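\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cT}{\mathcal T}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\eps}{\epsilon}
\newcommand{\bQ}{\bar Q}

\begin{document}
\title{On the Number of Queue-Length Thresholds Needed by the Power-of-Two-Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much queue-length information the power-of-two-choices needs. In the supermarket model with $M$ exponential servers, each sampled server reports only the position of its queue length among $K$ fixed thresholds, and the job joins the server with the lower report. The thresholds may depend on $M$ but not on the load. We compare the stationary mean delay with the delay under exact reports, and take the worst ratio over all loads below one. For the best thresholds, this ratio is $(1+o(1))\left(K\log M/\log\log M\right)^{1/K}$ as $M\to\infty$, uniformly in $K$. Hence $(1+o(1))\log_\rho\log M$ thresholds are necessary and sufficient for a fixed ratio $\rho>1$. In contrast, truncating the reports at $\alpha\log_2M$ gives the ratio $M^{1-\alpha+o(1)}$ for $0<\alpha\le1$, and $1+o(1)$ for $\alpha>1$.
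\end{abstract}

\section{Introduction}
Under the power-of-two-choices, a dispatcher probes two of $M$ servers and sends each job to the shorter queue \cite{Mit96,VDK96}. The mean-field model of the algorithm has one coordinate for every queue length. Ying \cite{Yin16} bounded its stationary mean-square error by Stein's method, after discarding all but $\Theta(\log M)$ coordinates. Sharper error bounds and heavy-traffic extensions followed \cite{Gas17,Yin17,HLY20}, and Kalimulina \cite{Kal26} recently identified the stationary limit at load $1-1/M$. The truncation in \cite{Yin16} belongs to the proof: the algorithm itself still compares exact queue lengths. It is natural to ask how many coordinates the \emph{algorithm} needs, and which ones, if it is to work at every load.

Keeping coordinate $T$ means that a probe reveals whether the queue holds at least $T$ jobs. With a single threshold this is the weak threshold model, whose mean-field limit at a given load was analyzed by Mitzenmacher \cite{Mit99}. For a pull-based policy with a fixed number of servers, Zhou, Tan and Shroff \cite{ZTS18} showed that a constant threshold is not heavy-traffic optimal, while one that grows suitably with the load is. Coarse queries have also been studied for balls and bins. Feldheim and Li \cite{FL20} found the optimal maximum load $(d+o(1))(d\log M/\log\log M)^{1/d}$ under $d$-thinning, and Los and Sauerwald \cite{LS22} obtained a gap of $O(k(\log M)^{1/k})$ with $k$ quantile queries. Those expressions resemble ours, but they describe the fullest bin, whereas ours describes the mean delay at the worst load. We know of no earlier determination of the best set of thresholds that must serve all loads.

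This paper determines the optimal worst-case delay ratio for every number $K$ of deterministic thresholds, including its leading constant (Theorem \ref{thm:main}). It also evaluates the consecutive truncation (Theorem \ref{thm:trunc}). The formula has a simple explanation. At load $1-\eps$, exact reports give a mean queue length of about $\log_2\min\{M,1/\eps\}+1/(M\eps)$. If $T<T'$ are consecutive thresholds and $\eps\ll2^{-T}/T'$, the queues rise all the way to $T'$, which costs a factor of about $T'/(T+\log_2T')$. A last threshold slightly above $\log_2M$ covers all heavier loads. Making the $K$ factors equal to $r$ gives $r^K\log_2r\approx\log_2M$. The main work is an upper bound for the finite system that remains sharp when $\eps$ is arbitrarily small compared with $1/M$. We obtain it by combining generator identities, a correlation inequality, and the $\ell_1$ nonexpansiveness of the mean-field model.

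\section{The power-of-two-choices with thresholds and its mean-field model}
There are $M\ge2$ servers with queue lengths $Q_1,\dots,Q_M$. Service times are independent exponentials with mean one, and arrivals are Poisson with rate $\lambda M$, where $\lambda=1-\eps\in(0,1)$. Fix a set of thresholds $\cT\subseteq\{1,2,\dots\}$. A server with $q$ jobs reports $\kappa(q)=|\cT\cap[1,q]|$. Each job samples two servers uniformly with replacement and joins the one with the lower report, with ties broken uniformly. Throughout, $\log$ has base two.

Let $s_k$ be the fraction of queues holding $k$ or more jobs. More generally, a \emph{tail vector} is a nonincreasing sequence ${\bf s}$ with $s_0=1$ and $s_k\to0$. We write $\av{h}$ for the mean of $h(q)$ under the distribution with tail ${\bf s}$. In particular, $\bQ=\av{q}$ is the average queue length, and $I=1-s_1$ is the idle fraction.

Let $q^-$ be the largest element of $\cT\cup\{0\}$ not exceeding $q$. Let $q^+$ be the smallest element of $\cT\cup\{\infty\}$ exceeding $q$, with $s_\infty=0$. A queue of length $q$ receives jobs at rate $\lambda a_q$, where
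$$a_q=a_q({\bf s})=s_{q^-}+s_{q^+}\in[0,2].$$
This is nonincreasing in $q$ and nondecreasing in ${\bf s}$. The generator $G$ has total jump rate at most $2M$, and
\begin{equation}
Gs_k=f_k({\bf s}):=\lambda a_{k-1}({\bf s})(s_{k-1}-s_k)-(s_k-s_{k+1}).\label{eq:f}
\end{equation}
The mean-field model is $\dot{\bf s}=f({\bf s})$. When $\cT=\{1,2,\dots\}$, we recover the system of \cite{Yin16}.

\begin{lemma}\label{lem:pair}
Let $X,X'$ be independent with tail ${\bf s}$. For integrable $h$,
\begin{equation}
\av{(a-1)h}=\mathsf E\left[(h(X')-h(X))\ind{\kappa(X)>\kappa(X')}\right].\label{eq:pair}
\end{equation}
Thus $\av a=1$, and $\av{ah}\le\av h$ for nondecreasing $h$. If $T\in\cT$ and $U=1-s_T$, then
\begin{align}
\av{ah}&\le(1-U)\av h&&\text{for nondecreasing $h$ vanishing on $q<T$,}\label{eq:above}\\
\av{ah}&\ge(2-U)\av h&&\text{for nonincreasing $h$ vanishing on $q\ge T$.}\label{eq:below}
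\end{align}
\end{lemma}
\begin{proof}
We have $a_q-1=\mathsf E[\operatorname{sgn}(\kappa(X')-\kappa(q))]$, which gives (\ref{eq:pair}) by symmetry. For monotone $h$, all terms have the same sign. Keeping only those with $X\ge T>X'$ gives (\ref{eq:above}) and (\ref{eq:below}).
\end{proof}

The chain is irreducible, and Lemma \ref{lem:pair} gives $G\av{q^2}\le2-2\eps\bQ$. It therefore has a unique stationary distribution, which is exchangeable. Let $E$ and $P$ refer to the stationary chain. Put $L_\cT=E[\bQ]$, and write $L_*$ for its value under exact reports. By Little's law, the mean delay (response time) is $L_\cT/\lambda$. The quantities of interest are
$$R_M(\cT)=\sup_{0<\lambda<1}\frac{L_\cT}{L_*}\qquad\text{and}\qquad R_{M,K}=\inf_{|\cT|\le K}R_M(\cT).$$

\begin{lemma}\label{lem:basic}
The following hold for every $\cT$.
\begin{enumerate}
\item[(i)] $E[I]=\eps$, $P(Q_1=k)\le2^k\eps$ and $E[s_k]\le\lambda^k$. Hence $\lambda\le L_\cT\le\lambda/\eps$ and $R_M(\cT)\ge1$.
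\item[(ii)] The stationary distribution is stochastically increasing in $\lambda$.
\item[(iii)] If $g_1\ge0$ is nondecreasing and $g_2\ge0$ is nonincreasing in ${\bf Q}$, then $E[g_1g_2]\le E[g_1]E[g_2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Balancing the crossings of a level gives $P(Q_1=k+1)=\lambda E[a_k\ind{Q_1=k}]\le2P(Q_1=k)$. Summing the equalities gives $E[s_{k+1}]=\lambda E\av{a\ind{q\ge k}}\le\lambda E[s_k]$, with equality for $k=0$. This proves (i), where $R_M(\cT)\ge1$ follows by letting $\lambda\to0$.

Suppose ${\bf Q}\le{\bf Q}'$, $\lambda\le\lambda'$ and $Q_i=Q_i'$. Then server $i$ has the same service rate in both systems and no larger an arrival rate in the first. The standard coupling therefore preserves the order, which proves (ii).

Harris's theorem \cite{Har77} states that a monotone Markov process on a finite partially ordered set preserves positive association if it jumps only between comparable states. Apply it to our system started empty, with arrivals to queues of length $b$ discarded. Letting $b$ and then time tend to infinity gives (iii) for bounded functions. Monotone convergence gives the general case.
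\end{proof}

By (i), the basic adjoint relation (BAR) $E[Gg]=0$ holds for every $g$ of polynomial growth.

\section{Drift analysis of the worst-case delay ratio}\label{sec:main}
As in the drift method \cite{ES12}, we begin with the BAR for $\bQ^2$, which reads
\begin{equation}
\eps L_\cT=\frac\lambda M+E[\bQ I].\label{eq:bar}
\end{equation}
We must therefore bound the backlog seen by an idle server. The next lemma shows that one well-placed threshold controls it, whatever the other thresholds are. Its proof uses two estimates that are established in Section \ref{sec:tech}.

\begin{lemma}\label{lem:upper}
For each $\delta\in(0,1)$ there is $T_\delta$ with the following property. For all $M$, $\lambda$ and $\cT$, and every $T\in\cT$ with $T_\delta\le T\le2\log M$,
$$L_\cT\le(1+\delta)\left(T+\frac{2^{-(1-\delta)T}+1/M}{\eps}\right).$$
\end{lemma}
\begin{proof}
Choose $\zeta\in(0,1/100)$ such that $\theta=2-10\zeta>2^{1-\delta}$. Constants $C$ depend only on $\zeta$. The symbol $o(1)$ refers to $T\to\infty$ and is uniform in the other parameters; note that $M\ge2^{T/2}$. Assume first that $\eps\le T^{-7}$.

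Put $U=1-s_T$, $\tau=T^6$ and $\hat T=T+\lceil T^{2/3}\rceil$. Run the stationary chain on $[0,\tau]$ and define
$$\mathcal A_1=\{U(t)\le4\zeta\text{ for all }t\in[\tau-T\log T,\tau]\},\qquad\mathcal A_2=\{s_{\hat T}(\tau)\le T^{-2}\}.$$
Let $\mathcal A_3$ be the event that neither occurs. By Lemma \ref{lem:window}, $P(\mathcal A_3\mid{\bf Q}(0))\le e^{-\sqrt M}$. We bound the mean of $\bQ(\tau)I(\tau)$ on each of the three events.

\emph{On $\mathcal A_1$, idling is rare.} Let $h(q)=(q-T+1)^+$. By (\ref{eq:above}), $G\av{h(h-1)/2}\le1-U\av h$. The BAR gives $E[U\av h]\le1$, and so $E[\bQ U]\le T$.

Let $g(q)=(\theta^{T-1-q}-1)^+$. When $U\le4\zeta$ and $q<T$, we have $\lambda a_q\ge2\lambda s_T\ge\theta+\zeta$. For a queue of length $q<T-1$, the drift of $g$ is then at most
$$-\theta^{T-1-q}(\theta-1)(\lambda a_q-\theta)/\theta\le-\zeta g(q)/3.$$
The drift is at most one for $q=T-1$ and zero for $q\ge T$. Set $Z=(\bQ+6/\zeta)\av g$. The two factors never jump in the same direction, and $G\bQ\le1$. Hence
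$$GZ\le-\frac\zeta6Z+(\bQ+6/\zeta)U\qquad\text{when }U\le4\zeta.$$
For large $T$, the last term has mean at most $2T$, and $E[Z]\le2T\theta^T$. Apply Dynkin's formula to $e^{\zeta t/6}Z$ from time $\tau-T\log T$, stopping when $U>4\zeta$. This gives
$$E[Z(\tau);\mathcal A_1]\le2T\theta^Te^{-\zeta T(\log T)/6}+12T/\zeta\le CT.$$
Since $Z\ge(\theta^{T-1}-1)\bQ I$, the contribution of $\mathcal A_1$ is at most $CT\theta^{-T}$.

\emph{On $\mathcal A_2$, few queues are long.} Here $\bQ\le\hat T+m$ at time $\tau$, where $m=\sum_{k\ge1}\min\{s_k,T^{-2}\}$ is nondecreasing in ${\bf Q}$. By Lemmas \ref{lem:basic}(iii) and \ref{lem:top}, the contribution of $\mathcal A_2$ is at most
$$\eps\hat T+\eps E[m]\le\eps\hat T+C\eps(L_\cT+1)/T+Ce^{-T}.$$

\emph{The event $\mathcal A_3$ is negligible, however small $\eps$ is.} Condition on ${\bf Q}(0)$. The $L^2$ norm of $\bQ(\tau)$ is at most $\bQ(0)+2\tau$. The probability of $Q_i(\tau)=0$ is at most the probability that a Poisson variable with mean $\tau$ reaches $Q_i(0)$, which is at most $e^{80\tau}81^{-Q_i(0)}$. H\"older's inequality with exponents $2,4,4$, followed by Lemma \ref{lem:basic}(iii) and (i), bounds the contribution by
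$$e^{20\tau-\sqrt M/4}E[(\bQ+2\tau)3^{-Q_1}]\le3\eps\,e^{20\tau-\sqrt M/4}(L_\cT+2\tau)=o(1)\,\eps(L_\cT+1).$$

Substituting the three bounds into (\ref{eq:bar}), we obtain
$$L_\cT\le(1+o(1))\left(T+\frac{CT\theta^{-T}+1/M}{\eps}\right).$$
This proves the lemma for $\eps\le T^{-7}$. At $\eps=T^{-7}$ the right-hand side is $(1+o(1))T$, so larger $\eps$ are covered by Lemma \ref{lem:basic}(ii).
\end{proof}

We next show that, once a threshold is too low for the load, the queues fill the whole gap above it.

\begin{lemma}\label{lem:gap}
Let $\delta\in(0,1/4)$, let $T\in\cT\cup\{0\}$, and let $H$ be an integer with $T<H\le T^+$. There is $C_\delta$, depending only on $\delta$, such that
$$P\left(\bQ\le(1-2\delta)H\right)\le C_\delta\left(H2^T\eps+1/M\right).$$
\end{lemma}
\begin{proof}
Put $U=1-s_T$ and $S=s_{T^+}$. Then $a_q\ge1-U+S$ for $q<H$, and $a_q\le1+S$ for $q\ge T$. With $A=2/\delta$, define
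$$x=\bQ/H,\qquad w=\av{((1-q/H)^+)^2},\qquad v=\av{e^{-Aq/H}}.$$
With constants $C$ depending only on $\delta$, we have
\begin{align*}
H\,Gx&=I-\eps,\\
H\,Gw&\le-2S(1-x)+3/H+2U+4\eps,\\
H\,Gv&\ge v(A^2/H-AS)-C(U+I).
\end{align*}
The second line is Taylor's formula together with $\av{(1-q/H)^+}\ge1-x$. The third uses
$$(1+S)(e^{-A/H}-1)+e^{A/H}-1\ge A^2/H^2-AS/H$$
for queues of length at least $\max\{T,1\}$. The other queues form a fraction of at most $U+I$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $x\le1-2\delta$ and to zero on $x\ge1-\delta$. Let $g=\chi(x)e^{-Aw/(2\delta)}v$. The jumps of $x,w,v$ are at most $C/(MH)$, so
$$H\,Gg\ge g\left(\frac{AS(1-x)}\delta-AS+\frac{A^2-3A/(2\delta)}H\right)-C\left(U+I+\eps+\frac1{MH}\right).$$
Wherever $g>0$, the factor multiplying $g$ is at least $1/H$. The BAR and $E[U]\le2^T\eps$ give $E[g]\le C(H2^T\eps+1/M)$. Finally, Jensen's inequality gives $g\ge e^{-A/(2\delta)-A}$ when $x\le1-2\delta$.
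\end{proof}

Two simpler estimates are needed for the comparison with exact reports. Define
$$\ell=\log\min\{M,1/\eps\}.$$

\begin{lemma}\label{lem:lower}
For each $\delta\in(0,1)$ there is $\ell_0$ such that $L_*\ge(1-\delta)(\ell+1/(M\eps))$ whenever $\ell\ge\ell_0$.
\end{lemma}
\begin{proof}
Since $\lambda\ge1-2^{-\ell}$, Lemma \ref{lem:basic}(i) and (ii) give $P(Q_1<k)\le2^{k-\ell}$. Thus $E[(\ell-\bQ)^+]\le E[(\ell-Q_1)^+]\le4$. The total $N=M\bQ$ rises at rate $\lambda M$ and falls at rate at most $M$, so $P(N\ge j+1)\ge\lambda P(N\ge j)$ for all $j$. With $j=\lceil M(\ell-\sqrt\ell)\rceil$, we get
$$E[N]\ge(j+\lambda/\eps)P(N\ge j)\ge(j+\lambda/\eps)(1-4/\sqrt\ell).$$
Dividing by $M$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:light}
For $\delta,\lambda_1\in(0,1)$ there are $k_0$ and $M_0$ such that $L_\cT\le(1+\delta)L_*$ whenever $\cT\supseteq\{1,\dots,k_0\}$, $M\ge M_0$ and $\lambda\le\lambda_1$.
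\end{lemma}
\begin{proof}
Lemma \ref{lem:basic}(i) covers $\lambda\le\delta/2$, so assume $\lambda>\delta/2$. Put $J_k=\lambda s_k^2-s_{k+1}$ and $y_k=(\lambda s_k)^{2^{-k}}$. Then $y_0=\lambda$, and $Gs_k=J_{k-1}-J_k$ for $1\le k\le k_0$. We use
$$g=\sum_{k=1}^{k_0}\int_0^{s_k}\left((\lambda u)^{2^{-k}}-\lambda\right)du,$$
a logarithmic analogue of which appears in \cite{Kal26}. The integrands are H\"older continuous. Summation by parts therefore shows that $Gg$ is within $2M^{-2^{-k_0}}$ of
$$-\sum_{k=0}^{k_0-1}J_k(y_k-y_{k+1})-J_{k_0}(y_{k_0}-y_0).$$
Since $\lambda J_k=y_k^{2^{k+1}}-y_{k+1}^{2^{k+1}}$, the BAR gives
$$\sum_{k=0}^{k_0-1}E|y_k-y_{k+1}|^{2^{k+1}+1}\le2\lambda_1^{k_0+1}+2M^{-2^{-k_0}}.$$
For any fixed $k$, we can thus make $E|s_k-\lambda^{2^k-1}|$ uniformly small by taking $k_0$ and then $M_0$ large. Because $E[s_k]\le\lambda_1^k$, both $L_\cT$ and $L_*$ are then as close as we wish to $\sum_{k\ge1}\lambda^{2^k-1}\ge\delta/2$.
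\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
As $M\to\infty$, uniformly over integers $K\ge1$,
$$R_{M,K}=(1+o(1))\left(\frac{K\log M}{\log\log M}\right)^{1/K}.$$
\end{theorem}
\begin{proof}
Put $n=\log M$ and define $r\in[1,n]$ by $r^K\log(2r)=n$. By passing to subsequences, we may assume that $K$ is constant or tends to infinity, and that $r$ is bounded or tends to infinity. From $\log n=K\log r+\log\log(2r)$ we obtain, for large $M$,
\begin{equation}
\frac{r^K}{Kn/\log n}=\frac{\log n}{K\log(2r)}\in\left[\frac1{K+1},2\right].\label{eq:r}
\end{equation}
This ratio tends to one if $K$ is constant, so its $K$th root tends to one in both cases. It remains to show that $R_{M,K}/r\to1$.

Fix a small $\delta>0$. The constants in $O(\delta)$ below are absolute. If $T\ge(1+3\delta)\ell$, then $2^{-(1-\delta)T}/\eps\le2^{-\delta T/2}\max\{1,1/(M\eps)\}$. Enlarge $\ell_0$ in Lemma \ref{lem:lower} as needed, keeping $\ell_0\ge1/\delta$. Lemma \ref{lem:upper} then gives
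\begin{equation}
L_\cT\le(1+\delta)^2\left(T+\frac1{M\eps}\right)\quad\text{if }\ell\ge\ell_0,\ T\in\cT,\ (1+3\delta)\ell\le T\le2n.\label{eq:use}
\end{equation}
In particular, taking $T=\lceil(1+3\delta)\ell\rceil$ and using Lemma \ref{lem:lower},
\begin{equation}
L_*=(1+O(\delta))\left(\ell+\frac1{M\eps}\right)\quad\text{if }\ell\ge\ell_0.\label{eq:full}
\end{equation}

\emph{Upper bound when $r\to\infty$.} Take the thresholds
$$T_i=\lceil(1+3\delta)r^i\log(2r)\rceil,\qquad1\le i\le K.$$
If $1/\eps<r$, then $L_\cT/L_*\le r$ by Lemma \ref{lem:basic}(i). Otherwise $\log r\le\ell\le n$. Let $i\ge1$ be the smallest index with $r^i\log(2r)\ge\ell$. Then $i\le K$ and $r^{i-1}\log(2r)\le\ell+1$, so $T_i\le(1+O(\delta))r\ell$. By (\ref{eq:use}) and (\ref{eq:full}), $L_\cT/L_*\le(1+O(\delta))r$.

\emph{Upper bound when $r$ is bounded.} Now $K\to\infty$ and $\log n=K\log r+O(1)$. Take $k_0$ from Lemma \ref{lem:light} with $\lambda_1=1-2^{-\ell_0}$, and let
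$$\cT=\{1,\dots,k_0\}\cup\left\{\left\lceil(1+3\delta)n((1+\delta)r)^{-i}\right\rceil:i\ge0\right\}.$$
This set has at most $k_0+1+\log(2n)/\log((1+\delta)r)$ elements, which is at most $K$ for large $M$. Lemma \ref{lem:light} covers $\ell<\ell_0$. For $\ell\ge\ell_0$, some threshold $T\le2n$ lies between $(1+3\delta)\ell$ and $(1+O(\delta))r\ell$. Again $R_M(\cT)\le(1+O(\delta))r$.

\emph{Lower bound.} Let $|\cT|\le K$ and $R=R_M(\cT)$. We may assume $R\le r$. Consider any $T\in\cT\cup\{0\}$ with $T\le(1-\delta)n$, and choose
$$H=\min\{T^+,\lceil n^3\rceil\},\qquad\eps=2^{-T-b}/H,$$
where the constant $b\ge\ell_0$ satisfies $C_\delta2^{-b}\le\delta/2$. For large $M$ we have $\eps\ge1/M$, and so $\ell=T+\log H+b$. Lemma \ref{lem:gap} gives $L_\cT\ge(1-3\delta)H$. By (\ref{eq:full}),
\begin{equation}
H\le R'(T+\log H+b+1),\qquad R'=(1+C_0\delta)R\le2r,\label{eq:rec}
\end{equation}
where $C_0$ is absolute. The right-hand side of the first inequality is $O(n^2)$, so $H=T^+<\infty$. Consequently, listing $\cT\cup\{0\}$ as $0=T_0<T_1<\cdots$, there is a first $j\le K$ with $T_j>(1-\delta)n$. For $1\le i\le j$, (\ref{eq:rec}) holds with $(T,H)=(T_{i-1},T_i)$.

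Choose $b'\ge2$ such that $\delta u>\log(2u^2)+b+1$ for all $u\ge b'$, and put
$$u_i=((1+\delta)R')^i(\log R'+b').$$
We show by induction that $T_i\le u_i$ for $1\le i\le j$. The function $u-R'\log u$ increases on $[2R',\infty)$, which contains $u_i$. So it suffices to check that
$$(1+\delta)u_{i-1}>T_{i-1}+\log u_i+b+1.$$
For $i=1$, this follows from $T_0=0$ and $\log u_1\le u_0+\log(2u_0)$. For $i\ge2$, it follows from $T_{i-1}\le u_{i-1}$ and $u_i\le2u_{i-1}^2$.

Therefore $(1-\delta)r^K\log(2r)\le u_K\le((1+\delta)R')^K(\log(2r)+b')$. Taking $K$th roots and using (\ref{eq:r}),
$$(1-\delta)r\le(1+\delta)R'\left(1+\frac{b'}{K\log(2r)}\right)\le(1+\delta)R'\left(1+\frac{2b'}{\log n}\right).$$
Thus $R\ge(1-O(\delta))r$ for large $M$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{cor}
For fixed $\rho>1$, the smallest set $\cT$ with $R_M(\cT)\le\rho$ has $(1+o(1))\log\log M/\log\rho$ elements. Its reports take $\log\log\log M+O(1)$ bits.
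\end{cor}
\begin{proof}
For fixed $u>0$ and $K=\lfloor u\log\log M\rfloor$, Theorem \ref{thm:main} gives $R_{M,K}\to2^{1/u}$. The claim follows because $R_{M,K}$ is nonincreasing in $K$.
\end{proof}

Keeping only the first coordinates, so that a server reports $\min\{Q_i,k\}$, requires exponentially more thresholds.

\begin{theorem}\label{thm:trunc}
Fix $\alpha>0$ and let $k=\lfloor\alpha\log M\rfloor$. As $M\to\infty$,
$$R_M(\{1,\dots,k\})=\begin{cases}M^{1-\alpha+o(1)},&\alpha\le1,\\1+o(1),&\alpha>1.\end{cases}$$
\end{theorem}
\begin{proof}
Fix a small $\delta>0$. If $(1+3\delta)\ell\le k$, then Lemma \ref{lem:light}, (\ref{eq:use}) and (\ref{eq:full}) give $L_\cT/L_*\le1+O(\delta)$ for large $M$. This covers all loads when $\alpha>1+3\delta$. When $\alpha\le1$, we treat the other loads by Lemma \ref{lem:upper} with $T=k$. Together with (\ref{eq:full}), it gives $L_\cT/L_*=O(1+M2^{-(1-\delta)k})=O(M^{1-\alpha+\delta})$.

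For $\alpha\ge1$, the lower bound is $R_M(\cT)\ge1$. For $\alpha<1$, apply Lemma \ref{lem:gap} with $\eps=1/M$, $T=k$ and $H=\lfloor cM2^{-k}\rfloor$, where $c>0$ is small. Then $L_\cT=\Omega(M^{1-\alpha})$, while $L_*=O(\log M)$.
\end{proof}

\section{Properties of the queues above and below a threshold}\label{sec:tech}
This section proves the estimates used in Lemma \ref{lem:upper}, and it relies only on Lemmas \ref{lem:pair} and \ref{lem:basic}. Write $\sigma(u)=1/(1+e^{-u})$, so that $|\sigma''|\le\sigma'\le\sigma\le e^u$. The first lemma says that a small fraction of the servers cannot hold much of the backlog.

\begin{lemma}\label{lem:top}
Let $T\ge4$ and $m=\sum_{k\ge1}\min\{s_k,T^{-2}\}$. For all $M$, $\lambda$ and $\cT$,
$$E[m]\le C(L_\cT+1)/T+Ce^{-T}/\eps,$$
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix $x\ge1$ and put $\gamma=1/(700x)$. Define
$$\Psi=\gamma^{-1}\ln\av{e^{\gamma q}},\qquad\phi(q)=\sum_{k=1}^qe^{-k/x}\in[0,x],\qquad V=\Psi-\bQ+\tfrac12\av\phi.$$
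Let $w(q)=e^{\gamma(q-\Psi)}$, so that $\av w=1$. Changing $Q_i$ by $\pm1$ changes $\Psi$ by $\gamma^{-1}\ln(1+w(Q_i)(e^{\pm\gamma}-1)/M)$. This is at most $(\pm1+\gamma)w(Q_i)/M$, and at most $2w(Q_i)/M$ in absolute value. The corresponding jump of $V$ has size at most $(2w(Q_i)+1)/M\le3$. Since each queue jumps at rate at most three, the squared jumps of $V$, weighted by their rates, sum to at most $27$.

Suppose $\gamma V\ge1$. Then $\gamma\Psi\ge\ln2$, so $w(0)\le1/2$. We have
$$GV\le\av{\lambda a\left((1+\gamma)w-1+\tfrac12e^{-(q+1)/x}\right)+\ind{q>0}\left(1-(1-\gamma)w-\tfrac12e^{-q/x}\right)}.$$
The last bracket is nonnegative at $q=0$, so the indicator can be removed. With $h(q)=w(q)+\frac12e^{-(q+1)/x}$ and $\av{aw}\le1$, this yields
$$GV\le\lambda\av{(a-1)h}-\eps(\av h-1)+2\gamma-\tfrac12(1-e^{-1/x})\av{e^{-q/x}}.$$
The function $h$ is convex, and $h(0)<1\le\av h$. Hence $h-\av h$ is negative below some $q_0$ and nonnegative from $q_0$ on. As $a_q$ is nonincreasing,
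$$\av{(a-1)h}=\av{(a-a_{q_0})(h-\av h)}\le0.$$
By Jensen's inequality, we conclude that
\begin{equation}
GV\le2\gamma-\frac{\ind{\bQ\le x}}{12x}\qquad\text{when }\gamma V\ge1.\label{eq:V}
\end{equation}

Let $\chi$ be a primitive of $v\mapsto(\sigma(\gamma v-T-1)-\sigma(-T))^+$, and write $\hat\sigma=\sigma(\gamma V-T-1)$. Then $\chi'(V)=0$ when $\gamma V\le1$, and $\chi''\le2\gamma\hat\sigma$ along any jump. Taylor's formula and (\ref{eq:V}) give
$$G\chi(V)\le29\gamma\hat\sigma-\frac{\hat\sigma-e^{-T}-\ind{\bQ>x}}{12x}.$$
The BAR gives $E[\hat\sigma]\le2e^{-T}+2P(\bQ>x)$. Also, $P(\gamma V\ge T+1)\le2E[\hat\sigma]$.

If $\gamma V<T+1$ and $\bQ\le x$, then $\gamma\Psi\le T+2$. In that case $s_k\le e^{T+2-\gamma k}$ for all $k$, and summing gives $m\le C_1x/T$ with $C_1=2800$. Therefore
$$P(m>C_1x/T)\le5P(\bQ>x)+4e^{-T}.$$
Integrate over $1\le x\le1/\eps$ and put $y=C_1T/\eps$ to obtain
$$E[\min\{m,yT^{-2}\}]\le C_1\left(1+5L_\cT+4e^{-T}/\eps\right)/T.$$
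The remainder satisfies $E[(m-yT^{-2})^+]\le\sum_{k>y}E[s_k]\le\lambda^y/\eps\le e^{-T}/\eps$.
\end{proof}

From now on, fix $\zeta\in(0,1/100)$ and $T\in\cT$. Constants $c,C>0$ depend only on $\zeta$. Choose an integer $D\ge1$ with $(1-\zeta)^D\le\zeta^2$, and put
$$U=1-s_T,\qquad B=\av{(T-q)^+},\qquad F=1-s_{T+D}.$$
The next lemma measures how far the state falls below a mean-field equilibrium, and shows that this deficit grows very slowly. It is a one-sided version of the $\ell_1$ estimate in \cite{Mit96,Yin16}. We use the argument of Crandall and Tartar \cite{CT80} for order-preserving maps that conserve mass.

\begin{lemma}\label{lem:deficit}
There is a function $\Delta({\bf s})$, with jumps of size at most $1/M$, such that
$$G\Delta\le\eps+9M^{-1/2}\qquad\text{and}\qquad U-\zeta-M^{-1/2}\le\Delta\le B+DF+\zeta.$$
\end{lemma}
\begin{proof}
We first construct an equilibrium $\nu$ of (\ref{eq:f}) at a load $\lambda_0$, starting from $\nu_0=1$. Let $t<t'$ be consecutive elements of $\cT\cup\{0\}$, and let $\nu_t=u$. Define $\nu_{t'}=v$ as the root in $[0,u]$ of
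$$u-v=(u-\lambda_0u^2)\sum_{j=0}^{t'-t-1}(\lambda_0(u+v))^j.$$
The left side minus the right is strictly decreasing in $v$, nonnegative at $0$ and nonpositive at $u$. So the root exists, is unique, and is continuous in $(u,\lambda_0)\in[0,1]^2$. It also satisfies $v\le\lambda_0u^2$. Give the point $t+j$ the $j$th term on the right as its mass. Multiplying the equation by $1-\lambda_0(u+v)$ shows that the next term of the progression is $v-\lambda_0v^2$, so consecutive intervals fit together. After a last threshold, use $v=0$ and the infinite series. For $\lambda_0<1$, the result is a tail vector at which (\ref{eq:f}) vanishes.

Since $\nu_T=0$ at $\lambda_0=0$ and $\nu_T=1$ at $\lambda_0=1$, we can choose $\lambda_0\in(0,1)$ with $\nu_T=1-\zeta$. Summing the equilibrium equations and applying (\ref{eq:above}) gives $\nu_{k+1}\le(1-\zeta)\nu_k$ for $k\ge T$. Thus $\sum_{k>T+D}\nu_k\le\zeta$.

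Next let ${\bf s},{\bf s}'$ be tail vectors, and let ${\bf z}$ be their coordinatewise maximum. By (\ref{eq:f}), $f_k({\bf z})\ge f_k({\bf s})$ if $z_k=s_k$, and likewise for ${\bf s}'$. Since $\sum_kf_k({\bf s})=\lambda-s_1$, we have
\begin{equation}
\sum_{k:s_k'>s_k}(f_k({\bf s}')-f_k({\bf s}))\le\sum_k(f_k({\bf z})-f_k({\bf s}))=s_1-z_1\le0.\label{eq:CT}
\end{equation}

Let $\nu^y$ be the tail vector with $\nu_k^y=(\nu_k-y)^+$ for $k\ge1$. Passing from $\nu$ to $\nu^y$ changes the masses by at most $2y$ in $\ell_1$ and each $a_q$ by at most $2y$. It therefore changes $f$ by at most $8y$ in $\ell_1$. At the actual load, $f_k(\nu)=(\lambda-\lambda_0)a_{k-1}(\nu)(\nu_{k-1}-\nu_k)$. Hence the sum of $f_k(\nu^y)$ over any set of indices is at least $-\eps-8y$.

With $w=M^{-1/2}$, define
$$\Delta({\bf s})=\frac1w\int_0^w\sum_{k\ge1}(\nu_k-y-s_k)^+\,dy.$$
Applying (\ref{eq:CT}) with ${\bf s}'=\nu^y$ gives $\nabla\Delta\cdot f({\bf s})\le\eps+8w$. Each partial derivative lies in $[-1,0]$ and is $(1/w)$-Lipschitz, so the Taylor remainder in $G\Delta$ is at most $1/(Mw)=w$. The lower bound on $\Delta$ comes from the term $k=T$. The upper bound follows by splitting the sum at $T$ and $T+D$.
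\end{proof}

The last lemma says that, if a noticeable fraction of the queues has recently been below the threshold, then very few queues are far above it.

\begin{lemma}\label{lem:window}
Suppose that $T$ is sufficiently large in terms of $\zeta$, that $T\le2\log M$, and that $\eps\le T^{-7}$. Let $\tau=T^6$ and $\hat T=T+\lceil T^{2/3}\rceil$. From any initial state, with probability at least $1-e^{-\sqrt M}$, either $U(t)\le4\zeta$ for all $t\in[\tau-T\log T,\tau]$, or $s_{\hat T}(\tau)\le T^{-2}$.
\end{lemma}
\begin{proof}
We use $\Delta$ and the processes $\Gamma$, $Y$ and $V_j$, $|j|\le2\tau$, defined below. Each has jumps of size at most $CT/M$. Its martingale part therefore has predictable quadratic variation at most $CT^8/M$ on $[0,\tau]$. A martingale started at zero, with jumps at most $b$ and predictable quadratic variation at most $v$, leaves $(-x,x)$ with probability at most $2e^{-x^2/(2v+2bx)}$ \cite[Lemma 2.1]{vdG95}. Thus, outside an event of probability $CT^6e^{-cMT^{-16}}\le e^{-\sqrt M}$, all these martingales oscillate by at most $T^{-4}$.

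We work outside that event, and assume $U(t^*)>4\zeta$ for some $t^*\in[\tau-T\log T,\tau]$. The rest of the argument is pathwise.

\emph{Step 1: $U$ is not small on any long interval.} By Lemma \ref{lem:deficit}, for all $t\le t^*$,
$$\Delta(t)\ge\Delta(t^*)-\tau(\eps+9M^{-1/2})-T^{-4}\ge2\zeta.$$
Hence $B+DF\ge\zeta$ on $[0,t^*]$. Let $W=\av{(T-q)^+(T-q+1)/2}$, so that $W\le TB$, and let $\Lambda=T\ln(1+W/T)$. By (\ref{eq:below}) and concavity,
$$GW\le-(1-U-2\eps)B+F,\qquad G\Lambda\le\frac{GW}{1+W/T}.$$
In particular, $G\Lambda\le2$ in every state. If $B+DF\ge\zeta$ and $F\le\zeta/(8D)$, then $B\ge7\zeta/8$ and $U\le F\le1/8$. In that case $GW\le-B/2$ and $G\Lambda\le-B/(2+2B)\le-\zeta/4$. Consequently,
$$G\Lambda\le-\zeta/4+24DF/\zeta\qquad\text{on }[0,t^*].$$
By (\ref{eq:f}), $Gs_k\le3(1-s_k)-(1-s_{k+1})$. It follows by telescoping that
$$\Gamma=\Lambda+\frac{24D}\zeta\sum_{j=0}^{D-1}3^{D-1-j}s_{T+j}$$
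satisfies $G\Gamma\le-\zeta/4+CU$ on $[0,t^*]$. Since $0\le\Gamma\le CT\log T$ and $\tau-t^*\le T\log T$, we obtain
\begin{equation}
\int_t^{t'}U(u)\,du\ge c(t'-t)-CT\log T\qquad\text{for }0\le t\le t'\le\tau.\label{eq:push}
\end{equation}

\emph{Step 2: at some early time, few queues are very long.} Let
$$\omega(q)=\min\{1,(q-T)^+/T^3\},\qquad Y=\av{\textstyle\sum_{k=0}^{q-1}(1-\omega(k))}\in[0,2T^3].$$
By (\ref{eq:above}),
$$GY\ge\lambda-\lambda(1-U)\av\omega-1+\av\omega-T^{-3}\ge Us_{T+T^3}-2T^{-3}.$$
Thus $\int_0^{\tau/2}Us_{T+T^3}\,dt\le4T^3$, whereas $\int_0^{\tau/2}U\,dt\ge cT^6$ by (\ref{eq:push}). So there is $t_0\le\tau/2$ with $s_{T+T^3}(t_0)\le CT^{-3}$.

\emph{Step 3: the other queues are driven down to $\hat T$.} Put $\gamma=T^{-1/2}$ and $\xi(t)=\int_0^t(U(u)-4\gamma)\,du$. For each integer $|j|\le2\tau$, define a moving level and the smoothed fraction of queues above it:
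$$z_j(t)=j-\xi(t),\qquad V_j(t)=\av{\sigma(\gamma(q-z_j(t)))}.$$
Suppose $z_j\ge T$. Let $h(q)=\gamma\sigma'(\gamma(q-z_j))$ and $\eta=e^{\gamma(T-z_j)}$. Then $h$ increases on $q\le z_j$, is at most $\eta$ on $q\le T$, and satisfies $|h'|\le\gamma h$. By Taylor's formula, the drift of $V_j$ is at most
$$(U-4\gamma)\av h+\av{(a-1)h}+\eta+2\gamma\av h,$$
where the term $\eta$ accounts for empty queues.

In (\ref{eq:pair}), the pairs with $X\ge T>X'$ contribute at most $2\eta-U\av h$. Any other pair contributes positively only if $X>z_j$, which has probability at most $2V_j$. Those pairs thus contribute at most $2V_j\av h$. Hence
\begin{equation}
\text{the drift of $V_j$ is at most $3\eta$ whenever $z_j\ge T$ and $V_j\le\gamma$.}\label{eq:barrier}
\end{equation}

Our martingale bounds hold for all $j$ simultaneously, so we may take $j=\lceil\xi(\tau)+T+T^{2/3}/2\rceil$. By (\ref{eq:push}),
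$$\xi(\tau)-\xi(t)\ge\left(c(\tau-t)-CT\log T\right)^+-4\gamma(\tau-t).$$
The right-hand side is at least $-C\sqrt T\log T$ for all $t\le\tau$, and at least $cT^6$ for $t=t_0$. The first bound gives $z_j\ge T+T^{2/3}/4$ and $\eta\le e^{-T^{1/6}/4}$ throughout $[0,\tau]$. The second bound and Step 2 give $V_j(t_0)\le CT^{-3}$.

By (\ref{eq:barrier}), from $t_0$ up to and including the first later time at which $V_j\ge\gamma$,
$$V_j\le CT^{-3}+3\tau e^{-T^{1/6}/4}+T^{-4}<\gamma.$$
So there is no such time in $[t_0,\tau]$, and $V_j(\tau)\le CT^{-3}$. Since $z_j(\tau)\le\hat T$, we conclude that $s_{\hat T}(\tau)\le2V_j(\tau)\le T^{-2}$.
\end{proof}

\section{Conclusions}
With the best $K$ fixed thresholds, the power-of-two-choices loses a factor of $(1+o(1))(K\log M/\log\log M)^{1/K}$ in mean delay at its worst load. Any fixed factor above one therefore requires only $\Theta(\log\log M)$ thresholds if they are spaced geometrically, but about $\log_2M$ if they are consecutive. These results are asymptotic, and we have not estimated the $o(1)$ terms. The lower bound concerns deterministic thresholds with routing to the lower report. It does not address randomized reports or a dispatcher with memory.

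\begin{thebibliography}{99}
\bibitem{Mit96} M. Mitzenmacher, \emph{The Power of Two Choices in Randomized Load Balancing}, Ph.D. thesis, University of California, Berkeley, 1996.
\bibitem{VDK96} N. D. Vvedenskaya, R. L. Dobrushin and F. I. Karpelevich, ``Queueing system with selection of the shortest of two queues: An asymptotic approach,'' \emph{Problemy Peredachi Informatsii}, vol. 32, 1996.
\bibitem{Yin16} L. Ying, ``On the rate of convergence of the power-of-two-choices to its mean-field limit,'' arXiv:1605.06581, 2016.
\bibitem{Gas17} N. Gast, ``Expected values estimated via mean-field approximation are $1/N$-accurate,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 1, 2017.
\bibitem{Yin17} L. Ying, ``Stein's method for mean field approximations in light and heavy traffic regimes,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 1, 2017.
\bibitem{HLY20} Hairi, X. Liu and L. Ying, ``Beyond scaling: Calculable error bounds of the power-of-two-choices mean-field model in heavy-traffic,'' arXiv:2012.06613, 2020.
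\bibitem{Kal26} E. Yu. Kalimulina, ``Critical heavy traffic and diffusion limits for shortest-of-$d$ dynamic routing,'' arXiv:2611.22569, 2026.
\bibitem{Mit99} M. Mitzenmacher, ``On the analysis of randomized load balancing schemes,'' \emph{Theory Comput. Syst.}, vol. 32, pp. 361--386, 1999.
\bibitem{ZTS18} X. Zhou, J. Tan and N. Shroff, ``Heavy-traffic delay optimality in pull-based load balancing systems: Necessary and sufficient conditions,'' arXiv:1808.06911, 2018.
\bibitem{FL20} O. N. Feldheim and J. Li, ``Load balancing under $d$-thinning,'' \emph{Electron. Commun. Probab.}, vol. 25, 2020.
\bibitem{LS22} D. Los and T. Sauerwald, ``Balanced allocations with incomplete information: The power of two queries,'' arXiv:2107.03916, 2021.
\bibitem{Har77} T. E. Harris, ``A correlation inequality for Markov processes in partially ordered state spaces,'' \emph{Ann. Probab.}, vol. 5, pp. 451--454, 1977.
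\bibitem{ES12} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol. 72, pp. 311--359, 2012.
\bibitem{CT80} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, pp. 385--390, 1980.
\bibitem{vdG95} S. van de Geer, ``Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes,'' \emph{Ann. Statist.}, vol. 23, pp. 1779--1801, 1995.
\end{thebibliography}
\end{document}
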